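\documentclass[11pt,oneside]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}

\title{\LARGE\bf On Equilibrium and Learning in Zero-sum Stochastic Games\\ with Unequal Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A stochastic game with opposite stage-payoffs is a general-sum game when the players discount differently. This paper shows that its stationary equilibria nevertheless have the zero-sum structure once both players are patient enough, whatever their relative patience. A stationary profile is then an equilibrium if and only if each player uses a minimax strategy for the \emph{opponent's} discount factor, and each player receives exactly her own minimax value. More generally, in every finite two-player stochastic game, the stationary equilibrium payoffs of a patient player do not depend on the discount factor of her patient opponent. For opposite stage-payoffs, we also present a model-free variant of stochastic fictitious play under which the strategies played converge almost surely to an exact stationary equilibrium. It needs no turn-based controllers, no epochs, and no knowledge of the opponent's discount factor. Its main feature is a separate learning rate for each action. Classical fictitious play can cycle in these games at every level of patience.

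\section{Introduction}

The stochastic games of \citet{Shapley53} describe agents whose actions affect both their current payoffs and the future state of their environment. The two-player zero-sum case is the best understood. The game has a value, optimal stationary strategies are interchangeable, and simple learners can find them. In particular, variants of fictitious play and best-response dynamics reach exact or approximate equilibrium \citep{Leslie20,SPO22,Baudin22}, also under heterogeneous learning rules \citep{Arslantas23} and payoff-based feedback \citep{Donmez26}.

This theory assumes a common discount factor. If $\gamma^1\neq\gamma^2$, a payment today and a repayment later can benefit both players \citep{Lehrer99}. Opposite stage-payoffs then no longer imply opposite interests. Patience does not remove the difficulty, since the ratio of the effective horizons $1/(1-\gamma^1)$ and $1/(1-\gamma^2)$ is unrestricted. The game is general-sum, and stationary equilibria of general-sum games are intractable in general \citep{DGZ23}.

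\citet{Sayin22} posed as an open problem whether the dynamics above converge in more general classes of games, and singled out unequal discounting as one way of leaving the zero-sum class. He gave different dynamics that allow any discount factors, as well as identical-interest states, provided that a single player controls the transitions at each state. The players share a division of time into epochs, and their beliefs converge to smoothed equilibria of finite-horizon games. \citet{Sayin23} obtained approximate periodic equilibria with payoff-based learning, again assuming turn-based controllers when the discount factors differ. These results leave open what the stationary equilibria of the infinite-horizon game are, and whether adaptation of the fictitious-play type can reach them.

In this paper, we answer both questions for patient players and general transitions. Each finite two-player game splits $[0,1)$ into finitely many intervals, which we call \emph{regimes}. Our results hold when $\gamma^1$ and $\gamma^2$ lie in the same regime. In particular, they hold for all $\gamma^1,\gamma^2\in(\gamma_0,1)$, where $\gamma_0<1$ depends on the game.
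\begin{itemize}
\item With opposite stage-payoffs, the stationary equilibria are exactly the profiles in which each player is minimax for the other's discount factor. With arbitrary stage-payoffs, each player's set of stationary equilibrium payoffs is independent of the other's discount factor. Moreover, the set of normalized payoff profiles has a single limit as $(\gamma^1,\gamma^2)\to(1,1)$ (Theorem~\ref{thm:structure}).
\item With opposite stage-payoffs, independent players can learn an exact stationary equilibrium along one trajectory, by a pairwise variant of stochastic fictitious play (Theorem~\ref{thm:main}). This rests on a global convergence result for a class of bimatrix games that contains a neighborhood of every generic zero-sum game (Theorem~\ref{thm:repeated}).
\end{itemize}
These are not continuity statements around the zero-sum case. We give fixed games in which, for arbitrarily patient players, playing one's own minimax strategy is far from equilibrium, a periodic equilibrium pays both players a constant more than their values, or classical fictitious play cycles.

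The first result combines two known tools. Once supports are fixed, the equilibrium conditions of a two-player game separate between the players, as in \citet{Lemke64}. These conditions are also semi-algebraic in the discount factor, as in \citet{Bewley76}. For a common discount factor, the convergence of the stationary equilibrium payoff set is due to \citet{Renault20}. In perfect-information zero-sum games, one pure profile is optimal for all large discount factors \citep{Blackwell62,Liggett69}, which supplies one equilibrium under unequal discounting. With simultaneous moves, no such common profile need exist.

The dynamics estimates continuation payoffs by minimax values, following \citet{Shapley53} and \citet{Littman94}. It cannot also play the corresponding minimax strategies, since the strategy a player needs depends on a discount factor that she does not know. The auxiliary stage-games are general-sum, and we stabilize them by separating timescales \citep{Borkar97}. \citet{Leslie03} gave each \emph{player} a timescale, whereas we give one to each \emph{action}. The analysis is a global, nonlinear version of the stabilization argument of \citet{Fisher58}, and it uses the positive principal minors familiar from \citet{Gale65}. Random search over strategies can reach approximate equilibria in much larger classes of repeated games \citep{Foster06,Germano07}. Our players do not search: they only take small steps toward smoothed best responses.

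Section~\ref{sec:game} gives the model, and Section~\ref{sec:eq} characterizes its equilibria. Section~\ref{sec:play} describes the dynamics, whose convergence is proved in Section~\ref{sec:main}. Section~\ref{sec:discussion} examines the limits of the results, and Section~\ref{sec:conclusion} concludes.

\section{Stochastic Games}\label{sec:game}

A two-player stochastic game has a finite state set $S$, finite action sets $A^1,A^2$, stage-payoffs $r^i:S\times A\to\R$ with $A=A^1\times A^2$, and transition probabilities $p(s'|s,a)$. The opponent of Player $i$ is Player $-i$. The players observe states and actions and randomize independently. Player $i$ has discount factor $\gamma^i\in[0,1)$, and her utility under the behavioral strategy profile $\pi$ is
\[
U^i(\pi;s)=\E\Big[\sum_{k\ge0}(\gamma^i)^k r^i(s_k,a_k)\,\Big|\,s_0=s\Big].
\]
We call $(1-\gamma^i)U^i$ her \emph{normalized} payoff. A stationary strategy is a map $\pi^i:S\to\Delta(A^i)$.

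\begin{definition}
A \emph{stationary equilibrium} is a pair of stationary strategies such that, from every initial state, neither player gains by deviating to any behavioral strategy. The set of stationary equilibria is denoted by $\mathcal E(\gamma^1,\gamma^2)$.
\end{definition}

This set is nonempty \citep{Fink64}. Against a stationary $\pi^{-i}$, Player $i$ faces a Markov decision process. For discount factor $\gamma$, its optimal value $w=w^i(\gamma,\pi^{-i})\in\R^S$ is the unique solution of
\begin{equation}\label{eq:bellman}
w(s)=\max_{a^i\in A^i}\ \E_{a^{-i}\sim\pi^{-i}(s)}\Big[r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)w(s')\Big],\qquad s\in S.
\end{equation}
A stationary strategy is optimal from every state if and only if it uses only maximizers in \eqref{eq:bellman}. Thus being a best response depends only on the support of a strategy.

\subsection{Auxiliary Stage-Games}

We say that the stage-payoffs are \emph{opposite} if $r^1+r^2=0$. In that case, a common discount factor $\gamma$ gives a zero-sum game. For $Q:A\to\R$, let
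\[
\val^i(Q)=\max_{\mu\in\Delta(A^i)}\ \min_{a^{-i}\in A^{-i}}\ \E_{a^i\sim\mu}[Q(a)].
\]
This operator is nonexpansive in the maximum norm. By \citet{Shapley53}, the equations
\begin{equation}\label{eq:shapley}
Q^i_\gamma(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v^i_\gamma(s'),\qquad v^i_\gamma(s)=\val^i\big(Q^i_\gamma(s,\cdot)\big)
\end{equation}
have a unique solution, $Q^2_\gamma=-Q^1_\gamma$, and $v^i_\gamma$ is the minimax value of Player $i$. Let $O^i(\gamma)$ be the set of her stationary strategies that guarantee $v^i_\gamma$ from every state. It contains every strategy that is optimal in the matrix game $Q^i_\gamma(s,\cdot)$ at each $s$, and $\mathcal E(\gamma,\gamma)=O^1(\gamma)\times O^2(\gamma)$.

We write $(M,N)$ for the bimatrix game in which Player 1 \emph{receives} $M(a)$ and Player 2 \emph{pays} $N(a)$. With unequal discount factors, the \emph{auxiliary stage-game} at $s$ is
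\begin{equation}\label{eq:aux}
G(s)=\big(Q^1_{\gamma^1}(s,\cdot),\ Q^1_{\gamma^2}(s,\cdot)\big).
\end{equation}
In this game, each player evaluates the future by her own minimax value.

\section{Equilibria with Unequal Discount Factors}\label{sec:eq}

We use three standard facts \citep{Dries98}. A set defined by a first-order formula in polynomial inequalities is semi-algebraic. A semi-algebraic subset of $\R$ is a finite union of intervals, where points count as intervals. A bounded semi-algebraic function of one variable has one-sided limits.

A \emph{pattern} $\sigma$ assigns a nonempty set $\sigma^i(s)\subseteq A^i$ to each player and state. Let $\Pi^i_\sigma(\gamma)$ be the set of stationary strategies $\pi^{-i}$ \emph{of the opponent} such that, at every state $s$,
\begin{itemize}
\item the support of $\pi^{-i}(s)$ is exactly $\sigma^{-i}(s)$, and
\item every action in $\sigma^i(s)$ attains the maximum in \eqref{eq:bellman}.
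\end{itemize}

\begin{lemma}\label{lem:regime}
For every $\langle S,A,r,p\rangle$, there is a partition of $[0,1)$ into finitely many intervals on each of which the following do not depend on $\gamma$:
\begin{itemize}
\item[(R1)] for each $i$ and $\sigma$, whether $\Pi^i_\sigma(\gamma)$ is empty.
\end{itemize}
If the stage-payoffs are opposite, the same can be required of the following:
\begin{itemize}
\item[(R2)] for each $s$, $i$, $I\subseteq A^i$ and $J\subseteq A^{-i}$, whether some mixed action of Player $-i$ with support $J$ makes all actions in $I$ best responses in $Q^i_\gamma(s,\cdot)$;
\item[(R3)] for each $s$ and nonempty $I\subseteq A^1$, $J\subseteq A^2$ with $|I|=|J|$, the sign of $D_M(I,J)$ for $M=Q^1_\gamma(s,\cdot)$, where
\begin{equation}\label{eq:D}
D_M(I,J):=\det\begin{pmatrix}M_{IJ}&\one\\ \one^\top&0\end{pmatrix}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
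By \eqref{eq:bellman} and \eqref{eq:shapley}, each of these finitely many properties is a first-order property of $\gamma$. Each therefore holds on a finite union of intervals. Take a common refinement.
\end{proof}

We fix such a partition and call its intervals \emph{regimes}. One regime contains an interval $(\gamma_0,1)$.

\begin{theorem}\label{thm:structure}
Consider any finite two-player stochastic game.
\begin{itemize}
\item[(i)] Suppose that $\gamma^1$ and $\gamma^2$ lie in the same regime. Then Player $i$ has the same set of equilibrium payoff vectors in $\mathcal E(\gamma^1,\gamma^2)$ as in $\mathcal E(\gamma^i,\gamma^i)$, and her opponent has the same set of equilibrium strategies in both.
\item[(ii)] If, in addition, the stage-payoffs are opposite, then
\[
\mathcal E(\gamma^1,\gamma^2)=O^1(\gamma^2)\times O^2(\gamma^1),
\]
and every $\pi$ in this set satisfies $U^i(\pi;\cdot)=v^i_{\gamma^i}$ for $i=1,2$.
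\item[(iii)] The set of normalized stationary equilibrium payoff profiles, a subset of $\R^S\times\R^S$, converges in the Hausdorff distance as $(\gamma^1,\gamma^2)\to(1,1)$. No restriction on $(1-\gamma^1)/(1-\gamma^2)$ is needed.
\end{itemize}
\end{theorem}

\begin{proof}
Sorting the stationary profiles by their supports gives, for all discount factors,
\begin{equation}\label{eq:product}
\mathcal E(\gamma^1,\gamma^2)=\bigcup_\sigma\ \Pi^2_\sigma(\gamma^2)\times\Pi^1_\sigma(\gamma^1).
\end{equation}
Fix a regime. By (R1), the patterns with a nonempty product form a set $\Sigma$ that is the same for all $\gamma^1,\gamma^2$ in the regime.

(i) The equilibrium strategies of Player $-i$ form the set $\bigcup_{\sigma\in\Sigma}\Pi^i_\sigma(\gamma^i)$. The equilibrium payoffs of Player $i$ are its image under $w^i(\gamma^i,\cdot)$. Neither set involves $\gamma^{-i}$.

(ii) By (i), the equilibrium strategies of Player $-i$ are exactly $O^{-i}(\gamma^i)$, and the only equilibrium payoff of Player $i$ is $v^i_{\gamma^i}$. It remains to show that every pair $(\pi^1,\pi^2)\in O^1(\gamma^2)\times O^2(\gamma^1)$ is an equilibrium.

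The strategy $\pi^1$ occurs in some equilibrium, so its support is $\sigma^1$ for some $\sigma\in\Sigma$. Choose $\tilde\pi^1\in\Pi^2_\sigma(\gamma^1)$. By \eqref{eq:product} at $(\gamma^1,\gamma^1)$, we have $\tilde\pi^1\in O^1(\gamma^1)$. Hence $\tilde\pi^1$ is a best response to $\pi^2\in O^2(\gamma^1)$ for the discount factor $\gamma^1$. Since $\pi^1$ has the same support as $\tilde\pi^1$, it is a best response too. The argument for Player 2 is symmetric.

(iii) Work in the regime containing $(\gamma_0,1)$. For $\sigma\in\Sigma$, put
\[
W^i_\sigma(\gamma)=\{(1-\gamma)\,w^i(\gamma,\pi^{-i}):\pi^{-i}\in\Pi^i_\sigma(\gamma)\}.
\]
These nonempty sets lie in a fixed compact cube. By \eqref{eq:product}, the payoff set is $\bigcup_{\sigma\in\Sigma}W^1_\sigma(\gamma^1)\times W^2_\sigma(\gamma^2)$, so it suffices to show that each factor converges.

For fixed $u$, the function $\gamma\mapsto\mathrm{dist}(u,W^i_\sigma(\gamma))$ is bounded and semi-algebraic, so it has a limit at $1$. Distance functions are $1$-Lipschitz in $u$, so this convergence is uniform on the cube. The Hausdorff distance between two subsets of the cube equals the uniform distance between their distance functions. The closures of $W^i_\sigma(\gamma)$ are therefore Cauchy as $\gamma\to1$, and they converge because the nonempty compact subsets of the cube form a complete space.
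\end{proof}

The exchange of discount factors in (ii) matters even in the limit. Consider the Big Match \citep{Blackwell68}, with payoffs to Player 1
\[
\begin{pmatrix}1^*&0^*\\0&1\end{pmatrix},
\]
where a star means that the payoff is repeated forever. The normalized value is $1/2$. For a common discount factor $\gamma$, Player 2 mixes uniformly and Player 1 plays the top row with probability $m(\gamma)=(1-\gamma)/(2-\gamma)$. By Theorem~\ref{thm:structure}, a patient Player 1 facing a patient opponent must use $m(\gamma^2)$ in equilibrium.

Suppose that she uses her own minimax strategy $m=m(\gamma^1)$ instead. By always choosing the left column, Player 2 pays only $m/(1-\gamma^2+\gamma^2m)$ in normalized terms. This tends to $0$ as $(1-\gamma^1)/(1-\gamma^2)\to0$. Thus two players who each solve their own zero-sum game can be left with a deviation gain close to $1/2$. To reach equilibrium, each has to adapt to the other.

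\section{Pairwise Stochastic Fictitious Play}\label{sec:play}

We first describe the update for a repeated bimatrix game, and then apply it to the auxiliary stage-games.

\subsection{Pairwise Stochastic Fictitious Play for Repeated Games}

In stochastic fictitious play, a player averages the opponent's past actions and plays a smoothed best response to this belief \citep{Hofbauer02}. In the pairwise variant, she compares each action with a reference action. She then moves the division of probability within that pair toward the logit response.

Player $i$ privately chooses a reference action $o^i\in A^i$, numbers $\kappa^i>0$ and $\nu^i\in(0,1/2]$, and an exponent $\rho^i(b)\in(1/2,1)$ for each $b\in A^i\setminus\{o^i\}$. At repetition $c=1,2,\ldots$, her step sizes and temperature are
\[
\alpha^i_c(b)=\frac{c^{-\rho^i(b)}}{2|A^i|},\qquad \beta^i_c=c^{-\nu^i},\qquad \tau^i_c=\frac{\kappa^i}{\sqrt{\log(c+1)}}.
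\]
She holds a strategy $\pi^i_c$, a belief $\hat\pi^{-i}_c$, and an estimate $\hat Q^i_c$ of her own payoff function. The initial strategy is any fully mixed one, and the initial belief is arbitrary. Table~\ref{tab:pair} gives the update. There $\phi(u)=1/(1+e^{-u})$, and $\mathbf e_b$ is the unit vector of action $b$.

\begin{table}[ht]
\caption{The $c$th pairwise update of Player $i$}\label{tab:pair}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State Play $a^i_c\sim\pi^i_c$ and observe $a^{-i}_c$
\State $q(b)\gets\E_{a^{-i}\sim\hat\pi^{-i}_c}[\hat Q^i_c(b,a^{-i})]$ for all $b\in A^i$
\State $f(b)\gets\big(\pi^i_c(b)+\pi^i_c(o^i)\big)\,\phi\big((q(b)-q(o^i))/\tau^i_c\big)-\pi^i_c(b)$ for all $b\ne o^i$
\State $\pi^i_{c+1}\gets\pi^i_c+\sum_{b\ne o^i}\alpha^i_c(b)f(b)(\mathbf e_b-\mathbf e_{o^i})$
\State $\hat\pi^{-i}_{c+1}\gets\hat\pi^{-i}_c+\beta^i_c(\mathbf e_{a^{-i}_c}-\hat\pi^{-i}_c)$
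\end{algorithmic}
\smallskip\hrule
\end{table}

\subsection{Pairwise Stochastic Fictitious Play for Stochastic Games}

Each player runs one copy of this update at each state, with $c$ counting the visits to that state. She records her observed stage-payoffs in $\hat r^i$ and the empirical transition frequencies in $\hat p$. For an untried pair $(s,a)$, these are zero and uniform, respectively. Starting from any $\hat Q^i$, she performs one iteration of \eqref{eq:shapley} on this empirical model per stage, as shown in Table~\ref{tab:sg}. She needs neither $p$ nor any parameter of the opponent.

\begin{table}[ht]
\caption{The dynamics of Player $i$ in the stochastic game}\label{tab:sg}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\For{each stage $k=0,1,\ldots$}
\State Observe $s_k$, and let $c$ be the number of visits to $s_k$, including this one
\State Apply Table~\ref{tab:pair} to $\pi^i(s_k)$ and $\hat\pi^{-i}(s_k)$, with payoff estimate $\hat Q^i(s_k,\cdot)$
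\State Observe $r^i(s_k,a_k)$ and $s_{k+1}$, and update $\hat r^i$ and $\hat p$
\State $\hat v^i(s)\gets\val^i(\hat Q^i(s,\cdot))$ for all $s$
\State $\hat Q^i(s,a)\gets\hat r^i(s,a)+\gamma^i\sum_{s'}\hat p(s'|s,a)\hat v^i(s')$ for all $(s,a)$
\EndFor
\end{algorithmic}
\smallskip\hrule
\end{table}

\section{Convergence Results}\label{sec:main}

The auxiliary stage-games need not be strategically equivalent to zero-sum games. They do retain the following weaker property.

\begin{definition}
A bimatrix game $(M,N)$ is \emph{sign-coherent} if $D_M(I,J)\,D_N(I,J)\ge0$ for all nonempty $I\subseteq A^1$ and $J\subseteq A^2$ with $|I|=|J|$.
\end{definition}

Zero-sum games, where $M=N$, are sign-coherent. So is every game sufficiently close to a zero-sum game whose determinants \eqref{eq:D} are all nonzero.

\begin{assumption}\label{as:step}
The exponents $\rho^i(b)$, for $i=1,2$ and $b\ne o^i$, are all distinct.
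\end{assumption}

Their order is irrelevant, so this requires no coordination. It holds with probability one if each player draws her exponents independently and uniformly from $(1/2,1)$. On transitions, we only need the connectivity assumption of \citet{Sayin22}.

\begin{assumption}\label{as:graph}
The directed graph on $S$ with an edge from $s$ to $s'$ whenever $p(s'|s,a)>0$ for some $a$ is strongly connected.
\end{assumption}

\begin{theorem}\label{thm:repeated}
Let $(M,N)$ be sign-coherent, and let both players follow Table~\ref{tab:pair} under Assumption~\ref{as:step}. Suppose that their payoff estimates are bounded by a constant and that, for some $\delta>0$,
\[
\|\hat Q^1_c-M\|+\|\hat Q^2_c+N\|=O(c^{-\delta})\quad\text{almost surely.}
\]
Then the strategies $(\pi^1_c,\pi^2_c)$ and the beliefs $(\hat\pi^1_c,\hat\pi^2_c)$ converge almost surely to the same Nash equilibrium of $(M,N)$.
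\end{theorem}

\begin{theorem}\label{thm:main}
Consider a two-player stochastic game with opposite stage-payoffs. Suppose that $\gamma^1$ and $\gamma^2$ lie in the same regime, as they do whenever both exceed $\gamma_0$. Let both players follow Table~\ref{tab:sg} under Assumptions~\ref{as:step} and~\ref{as:graph}. Then, almost surely, the strategies played and the beliefs converge to a stationary equilibrium $\pi_*\in\mathcal E(\gamma^1,\gamma^2)$, and $\hat v^i\to U^i(\pi_*;\cdot)=v^i_{\gamma^i}$ for $i=1,2$.
\end{theorem}

The proof of Theorem~\ref{thm:repeated} has three parts. Sign-coherence makes every principal minor of the logit equations positive. Consequently, once the faster coordinates have adjusted, the next coordinate faces a scalar increasing equation. Finally, the temperature decreases so slowly that all condition numbers are $c^{o(1)}$, which is negligible against the polynomial gaps between the step sizes.

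\subsection{The Logit Equations}

Fix a sign-coherent game $(M,N)$, and write $x=\pi^1$ and $y=\pi^2$. Let $z\in\R^d$, with $d=|A^1|+|A^2|-2$, list the probabilities of the non-reference actions. We order the coordinates so that their exponents satisfy $\rho_1<\cdots<\rho_d$, and set $\rho_{d+1}=1$. Let $Z$ be the open convex set of those $z$ for which $x$ and $y$ are fully mixed.

For $t>0$, put $\tau^i=\kappa^it$. Define $F(z,t)\in\R^d$ to have the components
\begin{equation}\label{eq:F}
\tau^1\log\frac{x_a}{x_{o^1}}-(\mathbf e_a-\mathbf e_{o^1})^\top My\quad(a\ne o^1),\qquad
\tau^2\log\frac{y_b}{y_{o^2}}+x^\top N(\mathbf e_b-\mathbf e_{o^2})\quad(b\ne o^2),
\end{equation}
ordered as the coordinates of $z$. Its zeros are the logit Nash distributions, that is, the profiles in which each player uses the logit response to the other.

\begin{lemma}\label{lem:det}
Let $o^i\in\tilde A^i\subseteq A^i$. In any bimatrix game, the principal minor of $D_zF$ on the non-reference actions of $\tilde A^1$ and $\tilde A^2$ equals
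\begin{equation}\label{eq:minor}
\sum_{\substack{I\subseteq\tilde A^1,\ J\subseteq\tilde A^2\\|I|=|J|\ge1}}D_M(I,J)\,D_N(I,J)\prod_{a\in\tilde A^1\setminus I}\frac{\tau^1}{x_a}\ \prod_{b\in\tilde A^2\setminus J}\frac{\tau^2}{y_b}.
\end{equation}
In a sign-coherent game, it is at least $(\tau^1)^{|\tilde A^1|-1}(\tau^2)^{|\tilde A^2|-1}$.
\end{lemma}

\begin{proof}
Restrict all matrices to $\tilde A^1$ and $\tilde A^2$, and set
\[
H=\begin{pmatrix}\mathrm{diag}(\tau^1/x_a)&-M\\N^\top&\mathrm{diag}(\tau^2/y_b)\end{pmatrix},\qquad
V=\begin{pmatrix}\one&0\\0&\one\end{pmatrix}.
\]
Let $T$ have the columns $\mathbf e_a-\mathbf e_{o^1}$ and $\mathbf e_b-\mathbf e_{o^2}$. The principal submatrix in question is $T^\top HT$. The matrix $(T,\mathbf e_{o^1},\mathbf e_{o^2})$ has determinant $\pm1$, and $V^\top T=0$. Changing to this basis gives
\[
\det\begin{pmatrix}H&V\\V^\top&0\end{pmatrix}
=\det\begin{pmatrix}T^\top HT&*&0\\ *&*&\mathrm{Id}_2\\0&\mathrm{Id}_2&0\end{pmatrix}=\det(T^\top HT).
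\]
Now expand the left side in the diagonal entries of $H$. The coefficient of the product of those entries outside $I\cup J$ is a principal minor of the bordered matrix with its diagonal set to zero. Group $I$ with the second border index and $J$ with the first. This coefficient is then
\[
\det\begin{pmatrix}0&X\\Y&0\end{pmatrix},\qquad
X=\begin{pmatrix}-M_{IJ}&\one\\\one^\top&0\end{pmatrix},\quad
Y=\begin{pmatrix}N_{IJ}^\top&\one\\\one^\top&0\end{pmatrix}.
\]
It vanishes unless $|I|=|J|=m\ge1$. In that case it equals $(-1)^{m+1}\det X\det Y$, where $\det X=(-1)^{m-1}D_M(I,J)$ and $\det Y=D_N(I,J)$. This proves \eqref{eq:minor}.

Under sign-coherence, all terms are nonnegative. The term $I=\{o^1\}$, $J=\{o^2\}$ has $D_MD_N=1$ and gives the lower bound.
\end{proof}

Put $t_c=1/\sqrt{\log(c+1)}$, $L(t)=e^{1/t}$ and $L_c=L(t_c)$. For $0<t\le t_1$, we have $L(t)>2$ and $1/t\le L(t)$. Furthermore,
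\begin{equation}\label{eq:L}
L_{c+1}\le L_c^2,\qquad |t_{c+1}-t_c|=O(1/c),\qquad L_c^{C}=o(c^{\delta})\quad\text{for all }C,\delta>0.
\end{equation}
Below, $C$ denotes constants that may change from line to line but do not depend on $c$ or $t$. Constants hidden in $O(\cdot)$ may be random. Let $\bar Q$ bound the entries of $M$, $N$ and all payoff estimates. Let $Z_C(t)\subset Z$ be the convex set on which every action, including the reference actions, has probability at least $L(t)^{-C}$.

\begin{lemma}\label{lem:nested}
For $0\le\ell\le d$, $z\in Z$ and $t>0$, there is a unique point $\Psi_\ell(z,t)\in Z$ that agrees with $z$ in coordinates $\ell+1,\ldots,d$ and solves $F_1=\cdots=F_\ell=0$. The map $\Psi_\ell$ is smooth.

For $\ell\ge1$, put $g_\ell(z,t)=F_\ell(\Psi_{\ell-1}(z,t),t)$. For every $C$, there is $C'$ such that, for $t\le t_1$ and $z\in Z_C(t)$,
\begin{equation}\label{eq:bounds}
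\Psi_\ell(z,t)\in Z_{C'}(t),\qquad \|D_{(z,t)}\Psi_\ell\|\le L(t)^{C'},\qquad L(t)^{-C'}\le\frac{\partial g_\ell}{\partial z_\ell}\le L(t)^{C'}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Psi_0(z,t)=z$. Suppose that $\Psi_{\ell-1}$ has been constructed. By uniqueness, $\Psi_{\ell-1}$ and $g_\ell$ depend only on $(z_\ell,\ldots,z_d,t)$. Let $\Delta_j$ be the $j$th leading principal minor of $D_zF$ at $\Psi_{\ell-1}(z,t)$, with $\Delta_0=1$. Implicit differentiation, the Schur complement formula and Lemma~\ref{lem:det} give
\begin{equation}\label{eq:schur}
\partial g_\ell/\partial z_\ell=\Delta_\ell/\Delta_{\ell-1}>0.
\end{equation}

Let coordinate $\ell$ belong to Player $i$, and fix $z_{\ell+1},\ldots,z_d$. Then $z_\ell$ ranges over $(0,m)$, where $1-m$ is the sum of her fixed coordinates. At $\Psi_{\ell-1}(z,t)$, the mass $m-z_\ell$ is shared by $o^i$ and her coordinates of index less than $\ell$. By \eqref{eq:F}, each of those coordinates is within a factor $K=\exp(2\bar Q/\tau^i)$ of $\pi^i(o^i)$. Hence
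\[
\frac{m-z_\ell}{|A^i|K}\le\pi^i(o^i)\le m-z_\ell.
\]
It follows that $g_\ell\to-\infty$ as $z_\ell\downarrow0$ and $g_\ell\to+\infty$ as $z_\ell\uparrow m$. So $g_\ell$ has exactly one root in $z_\ell$, and this root is smooth in the other variables by \eqref{eq:schur}. Substituting it into $\Psi_{\ell-1}$ gives $\Psi_\ell$. Every solution of the first $\ell$ equations arises in this way, which proves uniqueness.

For the bounds, let $z\in Z_C(t)$. The map $\Psi_\ell$ redistributes, for each player, the mass of her reference action and of her coordinates of index at most $\ell$. This mass is at least $L(t)^{-C}$. Afterwards, its parts are within a factor $K^2$ of each other, and $K$ is a fixed power of $L(t)$. This proves the first claim in \eqref{eq:bounds}.

On $Z_{C'}(t)$, all first derivatives of $F$ are bounded by a fixed power of $L(t)$. By Lemma~\ref{lem:det}, so are the principal minors of $D_zF$ and their reciprocals. The other two claims follow from the implicit function theorem, Cramer's rule and \eqref{eq:schur}, after enlarging $C'$.
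\end{proof}

\subsection{Estimates Along the Play}

The next lemma uses only the boundedness of the payoff estimates.

\begin{lemma}\label{lem:explore}
There is a constant $C$ such that $\pi^i_c(b)\ge L_c^{-C}$ for all $i$, $b$ and $c$, on every sample path.
\end{lemma}

\begin{proof}
Drop the index $i$, and put $n=|A^i|$ and $K_c=\exp(2\bar Q/\tau_c)$. In Table~\ref{tab:pair}, we have $f(b)=\pi_c(o)\phi-\pi_c(b)(1-\phi)$, where $\phi/(1-\phi)\in[1/K_c,K_c]$. This has two consequences. First, each action keeps at least half of its mass, by the choice of $\alpha_c$. Second, mass moves from an action $b$ to an action $b'$ only if $\pi_c(b')\le K_c\pi_c(b)$.

Let $\theta_c=\min\{\min_b\pi_1(b),\,1/(2K_c+2)\}$, which is nonincreasing in $c$. We claim that $\pi_c(I)\ge\theta_c^{\,n-|I|}$ for every nonempty set $I$ of actions. This holds for $c=1$, and it is preserved for $I$ if the mass of $I$ does not decrease. If the mass decreases, some of it moves to an action $b'\notin I$. Then $\pi_c(I\cup\{b'\})\le(K_c+1)\pi_c(I)$, and
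\[
\pi_{c+1}(I)\ge\tfrac12\pi_c(I)\ge\theta_c\,\pi_c(I\cup\{b'\})\ge\theta_c^{\,n-|I|}\ge\theta_{c+1}^{\,n-|I|}.
\]
The claim follows by induction on $c$. Apply it to singletons, and note that $1/\theta_c$ is at most a fixed power of $L_c$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $\rho\in(0,1)$ and $\delta>0$. Suppose that $u_c\ge0$ and, for all large $c$,
\[
u_{c+1}\le(1-\omega_c)u_c+O(c^{-\rho-\delta}),\qquad c^{-\rho}L_c^{-C}\le\omega_c\le1.
\]
Then $u_c=O(c^{-\delta/2})$.
\end{lemma}

\begin{proof}
Put $h_c=c^{-\delta/2}$. By \eqref{eq:L}, both the error term and $h_c-h_{c+1}=O(c^{-1-\delta/2})$ are $o(\omega_ch_c)$. So there is $c_0$ such that, for all $c\ge c_0$ and $B\ge1$, the bound $u_c\le Bh_c$ implies $u_{c+1}\le Bh_{c+1}$. Choose $B$ so that the bound holds at $c_0$.
\end{proof}

\begin{lemma}\label{lem:belief}
For some $\delta>0$, almost surely $\|\hat\pi^{-i}_c-\pi^{-i}_c\|=O(c^{-\delta})$ for $i=1,2$.
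\end{lemma}

\begin{proof}
Write $\beta_c=\beta^i_c$, $\nu=\nu^i$ and $\varepsilon_c=\hat\pi^{-i}_c-\pi^{-i}_c$. The vectors $\xi_c=\mathbf e_{a^{-i}_c}-\pi^{-i}_c$ are bounded martingale differences, and
\[
\varepsilon_{c+1}=(1-\beta_c)\varepsilon_c+\beta_c\xi_c+(\pi^{-i}_c-\pi^{-i}_{c+1}).
\]
Define $n_1=0$ and $n_{c+1}=(1-\beta_c)n_c+\beta_c\xi_c$. Then $n_c$ is a combination of $\xi_1,\ldots,\xi_{c-1}$ with deterministic weights. The sum $W_c$ of their squares satisfies $W_{c+1}\le(1-\beta_c)W_c+c^{-2\nu}$, so $W_c=O(c^{-\nu/2})$ by Lemma~\ref{lem:rec}. The Azuma--Hoeffding inequality and the Borel--Cantelli lemma give $\|n_c\|=O(c^{-\nu/8})$ almost surely. The remainder satisfies
\[
\|\varepsilon_{c+1}-n_{c+1}\|\le(1-\beta_c)\|\varepsilon_c-n_c\|+O(c^{-\rho_1}).
\]
Since $\rho_1>\nu$, Lemma~\ref{lem:rec} applies again.
\end{proof}

\subsection{Proofs of the Convergence Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:repeated}]
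Call a sequence \emph{negligible} if it is $O(c^{-\delta})$ for some $\delta>0$. By \eqref{eq:L}, multiplication by $L_c^C$ preserves this property. Fix a sample path on which the payoff errors and the belief errors are negligible. By hypothesis and Lemma~\ref{lem:belief}, almost every path qualifies.

Let $z_c$ represent $(\pi^1_c,\pi^2_c)$. By Lemma~\ref{lem:explore}, $z_c\in Z_C(t_c)$. We show by induction on $\ell$ that
\begin{equation}\label{eq:claim}
\|z_c-\Psi_\ell(z_c,t_c)\|\quad\text{is negligible.}
\end{equation}
This is trivial for $\ell=0$. Assume it for $\ell-1$, and let coordinate $\ell$ be action $b$ of Player $i$. With $\mu=\pi^i_c(b)+\pi^i_c(o^i)$, line 3 of Table~\ref{tab:pair} reads
\[
f(b)=\mu\left[\phi\Big(\frac{q(b)-q(o^i)}{\tau^i_c}\Big)-\phi\Big(\log\frac{\pi^i_c(b)}{\pi^i_c(o^i)}\Big)\right].
\]
Both arguments of $\phi$ have absolute value at most $C\log L_c$, and $e^{-|u|}/4\le\phi'(u)\le1$. Moreover, $q$ differs negligibly from the true expected payoff against $\pi^{-i}_c$. The mean value theorem therefore gives
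\begin{equation}\label{eq:step}
z_{c+1,\ell}=z_{c,\ell}-c^{-\rho_\ell}\chi_c\big(F_\ell(z_c,t_c)+\eta_c\big),\qquad L_c^{-C}\le\chi_c\le L_c^C,
\end{equation}
with $\eta_c$ negligible.

Both $z_c$ and $\Psi_{\ell-1}(z_c,t_c)$ lie in a convex set $Z_{C'}(t_c)$, on which $F(\cdot,t_c)$ has Lipschitz constant at most $L_c^C$. By the induction hypothesis, $F_\ell(z_c,t_c)-g_\ell(z_c,t_c)$ is negligible.

Let $\zeta_c$ be coordinate $\ell$ of $\Psi_\ell(z_c,t_c)$. The function $g_\ell$ vanishes at $\Psi_\ell(z_c,t_c)$ and does not depend on the first $\ell-1$ coordinates. Applying \eqref{eq:bounds} along the segment from this point to $z_c$ gives
\begin{equation}\label{eq:scalar}
g_\ell(z_c,t_c)=\chi'_c\,(z_{c,\ell}-\zeta_c),\qquad L_c^{-C}\le\chi'_c\le L_c^C.
\end{equation}

The target $\zeta_c$ depends only on $t_c$ and on the coordinates of index greater than $\ell$. Each of these changes by $O(c^{-\rho_{\ell+1}})$ in one step. By \eqref{eq:L}, the bounds \eqref{eq:bounds} hold with a fixed power of $L_c$ along the segment from $(z_c,t_c)$ to $(z_{c+1},t_{c+1})$. Hence
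\begin{equation}\label{eq:drift}
|\zeta_{c+1}-\zeta_c|=O(L_c^C\,c^{-\rho_{\ell+1}}).
\end{equation}

Put $\omega_c=c^{-\rho_\ell}\chi_c\chi'_c$, which is at most $1$ for large $c$. Since $\rho_{\ell+1}>\rho_\ell$, \eqref{eq:step}--\eqref{eq:drift} give, for some $\delta>0$ and all large $c$,
\[
|z_{c+1,\ell}-\zeta_{c+1}|\le(1-\omega_c)|z_{c,\ell}-\zeta_c|+O(c^{-\rho_\ell-\delta}).
\]
By Lemma~\ref{lem:rec}, $z_{c,\ell}-\zeta_c$ is negligible. Finally, $\Psi_{\ell-1}(\cdot,t_c)$ fixes $\Psi_\ell(z_c,t_c)$ and ignores the first $\ell-1$ coordinates. So
\[
\|\Psi_{\ell-1}(z_c,t_c)-\Psi_\ell(z_c,t_c)\|\le L_c^C|z_{c,\ell}-\zeta_c|.
\]
Together with the induction hypothesis, this proves \eqref{eq:claim} for $\ell$.

For $\ell=d$, we obtain $z_c-z_*(t_c)\to0$, where $z_*(t)$ is the unique zero of $F(\cdot,t)$. The bounded curve $z_*$ is definable in the real exponential field. This structure is o-minimal \citep{Wilkie96}, so each coordinate of $z_*(t)$ is monotone near $t=0$ and has a limit \citep{Dries98}. By \eqref{eq:F}, the probability ratio of any two actions of Player $i$ at $z_*(t)$ is the exponential of their payoff difference divided by $\kappa^it$. An action that is not a best response in the limit therefore has limiting probability zero. Thus the limit is a Nash equilibrium. The beliefs have the same limit by Lemma~\ref{lem:belief}.
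\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat Q^i_{(k)}$ denote the estimate at stage $k$. Its maximum norm is at most the larger of its initial norm and $\|r^i\|_\infty/(1-\gamma^i)$. Hence Lemma~\ref{lem:explore} applies at every state.

\emph{Visits.} Fix $(s,a)$ and $k$. During the first $k$ stages, all visit counts are at most $k$, so every action profile has conditional probability at least $L_k^{-C}$. Divide these stages into blocks of length $|S|$. By Assumption~\ref{as:graph}, each complete block contains $(s,a)$ with conditional probability at least $L_k^{-C}$, for a larger $C$. For large $k$, these conditional probabilities sum to at least $2k^{3/4}$. By the Azuma--Hoeffding inequality, $(s,a)$ occurs fewer than $k^{3/4}$ times with probability at most $e^{-\sqrt k/2}$. This is summable. Almost surely, every pair has therefore occurred at least $k^{3/4}$ times by stage $k$, for all large $k$.

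\emph{Payoff estimates.} The successive transitions from a pair $(s,a)$ are independent with law $p(\cdot|s,a)$. After $n$ of them, the empirical law has error $O(n^{-1/3})$ almost surely. So $\|\hat p-p\|=O(k^{-1/4})$ at stage $k$, and eventually $\hat r^i=r^i$. Since $\val^i$ is nonexpansive,
\[
\|\hat Q^i_{(k+1)}-Q^i_{\gamma^i}\|_\infty\le\gamma^i\|\hat Q^i_{(k)}-Q^i_{\gamma^i}\|_\infty+O(k^{-1/4}).
\]
The error at stage $k$ is therefore $O(k^{-1/4})$, and $\hat v^i\to v^i_{\gamma^i}$. The $c$th visit to a state occurs no earlier than stage $c-1$, so the error at that visit is $O(c^{-1/4})$.

\emph{Auxiliary stage-games.} By (R3), the game $G(s)$ in \eqref{eq:aux} is sign-coherent. The visit times to $s$ are almost surely finite stopping times, and along them the players follow Table~\ref{tab:pair}. By Theorem~\ref{thm:repeated}, the strategies and beliefs at $s$ converge to a Nash equilibrium $\pi_*(s)=(x,y)$ of $G(s)$.

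\emph{The limit.} Let $I$ and $J$ be the supports of $x$ and $y$. The mixed action $x$ makes all actions in $J$ best responses in $Q^2_{\gamma^2}(s,\cdot)$. By (R2), some $\tilde x$ with support $I$ makes them best responses in $Q^2_{\gamma^1}(s,\cdot)$. All actions in $I$ are best responses to $y$ in $Q^1_{\gamma^1}(s,\cdot)$. Hence $(\tilde x,y)$ is a saddle point of $Q^1_{\gamma^1}(s,\cdot)$.

This holds at every state, so $\pi^2_*\in O^2(\gamma^1)$. Symmetrically, $\pi^1_*\in O^1(\gamma^2)$. By Theorem~\ref{thm:structure}(ii), $\pi_*$ is a stationary equilibrium with payoffs $v^i_{\gamma^i}$.
\end{proof}

Assumption~\ref{as:graph} was used only to count visits. It can be dropped if, after each observed transition, play restarts at a uniformly drawn state with a fixed positive probability. The limit is still an equilibrium of the original game. This covers games with absorbing states, such as the Big Match.

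\section{Discussion}\label{sec:discussion}

In this section, we show why the dynamics and the hypotheses take the form they do.

\medskip\noindent\textbf{Classical Fictitious Play:}
Fictitious play can cycle under unequal discounting even if the auxiliary stage-games are known exactly. Let the players play rock--paper--scissors at a state $s_0$. The actions are in $\mathbb Z_3$, and Player 1 receives $R(j+1,j)=1$, $R(j-1,j)=-1$ and $R(j,j)=0$. A tie leads through two states without choices, which pay her $1$ and then $-1$. Any other profile leads through two such states that pay $0$. Play then returns to $s_0$, and all stage-payoffs are opposite.

With her own action as the row, Player $i$'s auxiliary payoff at $s_0$ is $R+h_i\,\mathrm{Id}$ up to a constant, where $h_1=\gamma^1(1-\gamma^1)$ and $h_2=-\gamma^2(1-\gamma^2)$. For all $1/2\le\gamma^2<\gamma^1<1$, we have $h_1+h_2<0$. We construct a cycle of continuous-time fictitious play of the kind studied by \citet{Shapley64} and \citet{Sparrow08}.

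Let play run through the profiles $(1,0),(1,2),(0,2),(0,1),(2,1),(2,0)$ cyclically, in phases of lengths $T_k$, $k\in\mathbb Z$. A player who switches from $j+1$ to $j$ in phase $k$ faces $j-1$ in that phase and $j+1$ in the next. Suppose that, at the switch, the cumulative payoffs of $j$ and $j+1$ are equal and that of $j-1$ is lower by $d_k>0$. With $h=h_i$, the same configuration recurs two phases later, with $j-1$ in place of $j$, precisely when
\[
d_k=2T_{k+1}-(1-h)T_k,\qquad d_{k+2}=2T_k-(1+h)T_{k+1}.
\]
We seek $T_{k+2}=\lambda T_k$ and $d_{k+2}=\lambda d_k$. The equations become
\[
\frac{T_{k+1}}{T_k}=\vartheta_h(\lambda):=\frac{2+(1-h)\lambda}{2\lambda+1+h},\qquad
\frac{d_k}{T_k}=\frac{3+h^2}{2\lambda+1+h}>0,\qquad
\vartheta_{h_1}(\lambda)\vartheta_{h_2}(\lambda)=\lambda.
\]
The product exceeds $1$ at $\lambda=1$, because $h_1+h_2<0$, and it stays bounded as $\lambda\to\infty$. So there is a solution $\lambda>1$.

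The prescribed payoff differences vanish as $k\to-\infty$, so they are the true cumulative differences. Between the two phases, $j$ leads the other actions by $2T_k$ and $d_k+(1-h)T_k$. By linearity, it is a best response throughout both phases. The empirical frequencies are thus periodic in logarithmic time and are not constant. The best-response dynamics underlying \citet{Leslie20}, \citet{SPO22} and \citet{Baudin22} therefore has a periodic orbit in this one game, for arbitrarily close and arbitrarily large discount factors.

\medskip\noindent\textbf{Time-dependent Strategies:}
Theorem~\ref{thm:structure}(ii) fails for periodic Markov strategies, even with turn-based controllers. Let three states $u,w,w'$ pay $1$ to Player 1, and let two absorbing states pay her $0$ and $-1$. Stage-payoffs are opposite. At $u$, Player 1 moves to $w$ or $w'$. At $w$, Player 2 either returns to $u$ or stops by moving to the absorbing state $0$. From $w'$, play returns to $u$ with probability $2/3$ and is otherwise absorbed at $-1$. Player 1 guarantees $0$ by choosing $w$. Player 2 holds the expected total to at most $6$ by always stopping. So the normalized stationary equilibrium payoffs at $u$ tend to $(0,0)$.

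Group the stages into rounds of two, labeled cyclically by $j=n-1,\ldots,0$. In round $0$, let Player 1 choose $w'$ and let Player 2 stop. In all other rounds, let Player 1 choose $w$ and let Player 2 return. Let $\delta_i$ be the square of $\gamma^i$, and let $m^i_j$ be the normalized $\gamma^i$-discounted expectation of Player 1's stage-payoffs from $u$ in round $j$. Then
\[
1-m^i_j=\delta_i(1-m^i_{j-1})\quad(j\ge1),\qquad 1-m^i_0=\tfrac23\delta_i(2-m^i_{n-1}),\qquad 1-m^i_{n-1}=\frac{2\delta_i^n}{3-2\delta_i^n}.
\]
Choose $\delta_2^n=3/4$ and $\delta_1=1-n^{-1/2}$. Then $m^2_{n-1}=0$ and all $m^2_j\le0$, so Player 2 has no profitable one-step deviation.

Player 1 prefers $w$ in rounds $j\ge1$, since $m^1_{j-1}\ge-1$. In round $0$, she prefers $w'$ for large $n$, since $m^1_{n-1}\to1$ and so $\frac23m^1_{n-1}-\frac13>0$. The profile is thus subgame perfect. From round $0$, its normalized payoffs $(m^1_0,-m^2_0)$ tend to $(1/3,1/3)$, while both discount factors tend to $1$. Large mutual gains are available in this game, and no stationary equilibrium realizes them.

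\medskip\noindent\textbf{Discount Factors in Different Regimes:}
No threshold $\gamma_0$ works for all games. Given $\gamma^1\ne\gamma^2$ and any $(M,N)$, solve $R+\gamma^1R'=M$ and $R+\gamma^2R'=N$. Let a profile $a$ at a decision state pay $R(a)$ to Player 1, and lead to a state that pays her $R'(a)$ and then returns. With opposite stage-payoffs, stationary equilibrium play at the decision state is exactly Nash equilibrium play in $(M,N)$. Every bimatrix game arises in this way, including games with several equilibrium payoffs.

\medskip\noindent\textbf{More Players:}
Theorem~\ref{thm:structure}(iii) is specific to two players. Add to the Big Match a third player who has one action and earns $1$ per stage until absorption. Her normalized equilibrium payoff is $(1-\gamma^3)/(1-\gamma^3+\gamma^3m(\gamma^2))$. Its limit depends on $(1-\gamma^3)/(1-\gamma^2)$.

\section{Conclusion}\label{sec:conclusion}

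Unequal discounting turns a zero-sum stochastic game into a general-sum one. For patient players, however, the stationary equilibria remain interchangeable and pay the minimax values, with each player's strategy determined by the other's discount factor. Pairwise stochastic fictitious play reaches such an equilibrium exactly, without turn-based controllers or epochs.

The results are asymptotic: we have not given a useful bound on $\gamma_0$ or on the learning time. The dynamics also uses the opponent's actions, and its guarantee does not cover games that mix zero-sum and identical-interest states. Quantitative bounds and a payoff-based version of the pairwise dynamics are natural next steps.

\begin{thebibliography}{99}\small

\bibitem[Arslantas et~al.(2023)]{Arslantas23}
Y.~Arslantas, E.~Yuceel, Y.~Yalin, and M.~O. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778, 2023.

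\bibitem[Baudin and Laraki(2021)]{Baudin22}
L.~Baudin and R.~Laraki. Best-response dynamics and fictitious play in identical-interest and zero-sum stochastic games. arXiv:2111.04317, 2021.

\bibitem[Bewley and Kohlberg(1976)]{Bewley76}
T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.}, 1, 1976.

\bibitem[Blackwell(1962)]{Blackwell62}
D.~Blackwell. Discrete dynamic programming. \emph{Ann. Math. Statist.}, 33, 1962.

\bibitem[Blackwell and Ferguson(1968)]{Blackwell68}
D.~Blackwell and T.~S. Ferguson. The Big Match. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem[Borkar(1997)]{Borkar97}
V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29, 1997.

\bibitem[Daskalakis et~al.(2023)]{DGZ23}
C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. In \emph{Conference on Learning Theory}, 2023.

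\bibitem[Donmez et~al.(2026)]{Donmez26}
A.~S. Donmez, Y.~Arslantas, and M.~O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.

\bibitem[Fink(1964)]{Fink64}
A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I}, 28, 1964.

\bibitem[Fisher and Fuller(1958)]{Fisher58}
M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54, 1958.

\bibitem[Foster and Young(2006)]{Foster06}
D.~P. Foster and H.~P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1, 2006.

\bibitem[Gale and Nikaido(1965)]{Gale65}
D.~Gale and H.~Nikaido. The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.}, 159, 1965.

\bibitem[Germano and Lugosi(2007)]{Germano07}
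F.~Germano and G.~Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games Econom. Behav.}, 60, 2007.

\bibitem[Hofbauer and Sandholm(2002)]{Hofbauer02}
J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.

\bibitem[Lehrer and Pauzner(1999)]{Lehrer99}
E.~Lehrer and A.~Pauzner. Repeated games with differential time preferences. \emph{Econometrica}, 67, 1999.

\bibitem[Lemke and Howson(1964)]{Lemke64}
C.~E. Lemke and J.~T. Howson. Equilibrium points of bimatrix games. \emph{J. Soc. Indust. Appl. Math.}, 12, 1964.

\bibitem[Leslie and Collins(2003)]{Leslie03}
D.~S. Leslie and E.~J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Ann. Appl. Probab.}, 13, 2003.

\bibitem[Leslie et~al.(2020)]{Leslie20}
D.~S. Leslie, S.~Perkins, and Z.~Xu. Best-response dynamics in zero-sum stochastic games. \emph{J. Econom. Theory}, 189, 2020.

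\bibitem[Liggett and Lippman(1969)]{Liggett69}
T.~M. Liggett and S.~A. Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Review}, 11, 1969.

\bibitem[Littman(1994)]{Littman94}
M.~L. Littman. Markov games as a framework for multi-agent reinforcement learning. In \emph{International Conference on Machine Learning}, 1994.

\bibitem[Renault and Ziliotto(2020)]{Renault20}
J.~Renault and B.~Ziliotto. Limit equilibrium payoffs in stochastic games. \emph{Math. Oper. Res.}, 45, 2020.

\bibitem[Sayin(2022)]{Sayin22}
M.~O. Sayin. On the global convergence of stochastic fictitious play in stochastic games with turn-based controllers. In \emph{IEEE Conference on Decision and Control}, 2022. Corrected version: arXiv:2204.01382.

\bibitem[Sayin(2023)]{Sayin23}
M.~O. Sayin. Finite-horizon approximations and episodic equilibrium for stochastic games. arXiv:2310.07256, 2023.

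\bibitem[Sayin et~al.(2022)]{SPO22}
M.~O. Sayin, F.~Parise, and A.~Ozdaglar. Fictitious play in zero-sum stochastic games. \emph{SIAM J. Control Optim.}, 60, 2022.

\bibitem[Shapley(1953)]{Shapley53}
L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.

\bibitem[Shapley(1964)]{Shapley64}
L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

\bibitem[Sparrow et~al.(2008)]{Sparrow08}
C.~Sparrow, S.~van Strien, and C.~Harris. Fictitious play in $3\times3$ games: the transition between periodic and chaotic behaviour. \emph{Games Econom. Behav.}, 63, 2008.

\bibitem[van~den Dries(1998)]{Dries98}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Wilkie(1996)]{Wilkie96}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

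\end{thebibliography}

\end{document}
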